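\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\err}{\operatorname{err}}

\title{The sharp price of multi-group transductive learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the price of multi-group leave-one-out transductive learning with $k$ groups and $n$ points is $\min\{(k+1)/2,\sqrt{n/2}\}$, up to an additive $2/3$. The formula is exact when $n\ge k(k+1)$, and also when $\sqrt{2n}$ is an integer no larger than $k$. This improves both the lower and the upper bounds of Bergam, Deng, and Hsu, and proves their conjecture on randomized orientations. We also show that the price is bounded by a constant when it is measured against VC dimension: one learner has error rate at most $12d_S/n$ on every subset $S$ of the points, where $d_S$ is the VC dimension of the class on $S$. Finally, we close both gaps in the realizable statistical setting. There the price is $\Theta(1)$ if the group is chosen obliviously and $\Theta(\log n)$ if it is not.
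\end{abstract}

\section{Introduction}

A \emph{multi-group} learner makes one set of predictions and is then judged separately on each of many overlapping subpopulations \citep{BL20,RY21,TH22}. The \emph{price} of multi-group learning is the factor by which its error on some group must exceed that of a learner concerned with that group alone.

\citet{BDH} studied this price for leave-one-out transductive learning with $n$ points and $k$ groups. Their main theorem is a lower bound of $(k-1)/2$ when $\binom k2\le n$. They also proved upper bounds of $k$ and $2\sqrt n$, and conjectured that the latter can be lowered to $\sqrt n$. In each of two related statistical settings, their upper and lower bounds differ by a factor of $\log n$.

In this paper we determine all of these prices (Table~\ref{tab}). The transductive price is
\[
\min\Bigl\{\frac{k+1}{2},\ \sqrt{\frac n2}\Bigr\},
\]
exactly in two infinite ranges of parameters and within an additive $2/3$ everywhere (Theorem~\ref{thm:main}).

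We also identify a third limit on the cost of serving many groups. Let $d_S$ be the VC dimension of the concept class restricted to $S$. A learner that is not even told the groups can make at most $12d_S$ expected leave-one-out mistakes on \emph{every} set $S$ (Theorem~\ref{thm:vc}). So if each group has VC dimension at most $d$, and can be learned in isolation with at most $r\le\min\{n,d\}$ mistakes, the worst-case number of mistakes of the best multi-group learner on a group is
\[
\Theta\bigl(\min\{kr,\ \sqrt{nr},\ d\}\bigr)
\]
(Corollary~\ref{cor:all}). The same theorem removes the logarithm from the oblivious statistical price. A separate argument removes the second logarithm from the non-oblivious price (Section~\ref{sec:stat}).

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lccl@{}}
\toprule
Setting & Prior lower bound & Prior upper bound & This paper\\
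\midrule
Transductive, $n\ge k(k+1)$ & $(k-1)/2$ & $k$ & $(k+1)/2$ \ {\scriptsize[Thm.~\ref{thm:main}]}\\
Transductive, $k\ge\sqrt{2n}\in\mathbb N$ & $\sqrt{n/2}-1/2$ & $2\sqrt n$ & $\sqrt{n/2}$ \ {\scriptsize[Thm.~\ref{thm:main}]}\\
Statistical, oblivious & $1$ & $O(\log n)$ & $\Theta(1)$ \ {\scriptsize[Thm.~\ref{thm:obl}]}\\
Statistical, non-oblivious & $\Omega(\log n)$ & $O(\log^2 n)$ & $\Theta(\log n)$ \ {\scriptsize[Thm.~\ref{thm:nonobl}]}\\
\bottomrule
\end{tabular}
\caption{The price of multi-group learning. The prior oblivious upper bound is due to \citet{ADHL}, and the other prior bounds are taken from \citet{BDH}.}
\label{tab}
\end{table}

\section{Background on the learning models}

Let $\cC\subseteq\{0,1\}^{\cX}$ be a concept class known to the learner, and let $c^*\in\cC$ be the unknown target. A \emph{group} is a subset $S\subseteq\cX$. We take $\cX$ to be countable to avoid questions of measurability. Logarithms are natural. Further related work appears in Appendix~\ref{app:related}.

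\subsection{Multi-group transductive learning}

In the model of \citet{HLW}, points $x_1,\dots,x_n$ are fixed and a uniformly random index $i\in[n]$ is hidden. The learner sees all the points and all labels except $c^*(x_i)$, and makes a possibly randomized prediction $\hat y_i$. Its \emph{transductive error rate on $S$} is $\Pr[x_i\in S\text{ and }\hat y_i\ne c^*(x_i)]$.

\subsection{Multi-group statistical learning}

Now the points are i.i.d.\ from an unknown distribution $P$, and the learner builds a possibly randomized predictor $f$ from the first $n-1$ labeled points. Its error rate on $S$, given the training data, is
\[
\err_S(f):=\Pr[x_n\in S\text{ and }f(x_n)\neq c^*(x_n)].
\]
An \emph{oblivious} guarantee holds for each group fixed before the data are drawn. A \emph{non-oblivious} guarantee holds for all groups on a single event of high probability. Following \citet{BDH}, we measure statistical prices against the distribution-free single-group rate $d_S/n$.

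\paragraph{Known error rates.}
Among bounds that do not depend on the family of groups, the best previous ones are $O(d_S\log(n)/n)$ in the oblivious case \citep[Theorem~4]{ADHL} and $O(d_S\log^2(n)/n)$ in the non-oblivious case \citep[Theorem~4]{BDH}. In the non-oblivious case, $\Omega(d_S\log(n/d_S)/n)$ is unavoidable on some instances \citep[Theorem~5]{BDH}.

\section{Orientations of one-inclusion graphs and the price}

Let $V\subseteq\{0,1\}^n$ be the set of labelings of $x_1,\dots,x_n$ by $\cC$. Every nonempty $V$ arises in this way. Groups are now subsets of $[n]$, and $d_S$ is the VC dimension of the projection $V|_S$.

Write $v^{\oplus i}$ for $v$ with coordinate $i$ flipped, and let $C(v):=\{i: v^{\oplus i}\in V\}$. The \emph{one-inclusion graph} $G$ has vertex set $V$ and an edge $\{v,v^{\oplus i}\}$ \emph{in direction $i$} for each $i\in C(v)$. Its spanning subgraph $G^S$ keeps the edges whose direction lies in $S$.

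\paragraph{Learners as orientations.}
A learner is uncertain only when the visible labels fit both ends of an edge, and then its prediction is wrong for exactly one end. A strategy is therefore a \emph{randomized orientation}: a collection of numbers $p_{v,i}\in[0,1]$ with
\[
p_{v,i}+p_{v^{\oplus i},i}=1\quad\text{for } i\in C(v),\qquad p_{v,i}=0\quad\text{for } i\notin C(v).
\]
Here $p_{v,i}$ is the probability of a mistake at index $i$ when the true labeling is $v$. A \emph{deterministic} orientation has $p_{v,i}\in\{0,1\}$, and we say that it \emph{charges} each edge to the end with $p_{v,i}=1$. The transductive error rate on $S$ is $\out_p(v,S)/n$, where
\[
\out_p(v,S):=\sum_{i\in S}p_{v,i}.
\]

\paragraph{Single-group benchmarks.}
Let $\opt_S$ be the minimum of $\max_v\out_p(v,S)$ over deterministic $p$. The minimum over randomized $p$ is the maximum subgraph density
\[
\rho_S:=\max_{\emptyset\ne U\subseteq V}\frac{|E(G^S[U])|}{|U|};
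\]
see \citet{AT92} and \citet[Proposition~1]{BDH}. We have $\rho_S\le\opt_S\le d_S$, the second inequality by \citet{HLW}. Both $\rho_S$ and $d_S$ are nondecreasing in $S$. Call $S$ \emph{nontrivial} if $G^S$ has an edge. In that case $\rho_S\ge1/2$ and $\opt_S\ge1$.

\paragraph{The price.}
\citet{BDH} define the price of an instance $(V,\cS)$ as
\[
\min_{p\text{ randomized}}\ \max_{S\in\cS\text{ nontrivial}}\ \max_{v\in V}\ \frac{\out_p(v,S)}{\opt_S}.
\]
Let $\Pi(n,k)$ be the largest price of an instance with $n$ points and at most $k$ groups. Padding with constant coordinates shows that $\Pi$ is nondecreasing in $n$.

\begin{theorem}\label{thm:main}
For all positive integers $n$ and $k$,
\[
\min\Bigl\{\frac{k+1}2,\sqrt{\frac n2}\Bigr\}-\frac23\ \le\ \Pi(n,k)\ \le\ \min\Bigl\{\frac{k+1}2,\sqrt{\frac n2}\Bigr\}.
\]
If $n\ge k(k+1)$, then $\Pi(n,k)=(k+1)/2$. If $\sqrt{2n}$ is an integer and $k\ge\sqrt{2n}$, then $\Pi(n,k)=\sqrt{n/2}$.
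\end{theorem}

The proof is assembled in Section~\ref{sec:together}.

\section{Sharp lower bounds on the transductive price}\label{sec:lb}

\begin{theorem}\label{thm:lb}
In each case below there is an instance on $n$ points such that $\opt_S=r$ for every group $S$, while every randomized orientation $p$ has $\out_p(v,S)\ge L$ for some vertex $v$ and group $S$. All parameters other than $L$ are positive integers.
\begin{enumerate}
\item[(a)] $n=rk(k+1)$, there are $k$ groups, and $L=r(k+1)/2$.
\item[(b)] $n=r\ell^2/2$ with $\ell$ even, there are at most $\ell$ groups, each of size $r\ell$, and $L=r\ell/2=\sqrt{nr/2}$.
\item[(c)] $r=1$, $\ell\ge2$, $\ell-1\le n\le\lfloor\ell^2/2\rfloor$, there are at most $\ell$ groups, and $L=n/\ell$.
\end{enumerate}
\end{theorem}

\citet{BDH} lift a complete graph into the hypercube so that each group sees a forest of stars. The single-group learner charges the leaves of each star and charges nothing to its center. We use the same lift on multigraphs, and add parallel edges that consume the unused capacity at the centers.

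\begin{lemma}\label{lem:lift}
Let $B$ be a connected loopless multigraph with vertex set $W$ and edge set $[n]$. Let $I(w)$ be the set of edges incident with $w$. There is $V\subseteq\{0,1\}^n$ with the following properties.
\begin{enumerate}
\item[(i)] Every randomized orientation $p$ has $\out_p(v,I(w))\ge n/|W|$ for some $v\in V$ and $w\in W$.
\item[(ii)] If the edges in $S\subseteq[n]$ can be charged to their ends in $B$ with at most $r$ per vertex, then $\opt_S\le r$.
\item[(iii)] If $S$ contains $2r$ parallel edges, then $\opt_S\ge r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\chi_w)_{w\in W}$ be the standard basis of $\F_2^W$. Let $\lambda\colon\F_2^n\to\F_2^W$ be the linear map that sends the $i$th unit vector to $\chi_a+\chi_b$, where $a,b$ are the ends of edge $i$. Fix $w_0\in W$ and put
\[
V_w:=\lambda^{-1}(\chi_w+\chi_{w_0}),\qquad V:=\bigsqcup_{w\in W}V_w .
\]
The set $V_w$ contains the indicator of a path from $w_0$ to $w$. So the sets $V_w$ are cosets of $\ker\lambda$ and have equal size.

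If $v\in V_w$ and edge $i$ has ends $a,b$, then $\lambda(v^{\oplus i})+\chi_{w_0}=\chi_w+\chi_a+\chi_b$. This vector has weight one if $w\in\{a,b\}$ and weight three otherwise. Hence $C(v)=I(w)$, and the edges of $G$ in direction $i$ form a perfect matching between $V_a$ and $V_b$.

It follows that $G$ has $|V|\,n/|W|$ edges. This number equals $\sum_v\out_p(v,C(v))$, which proves (i). For (ii), whenever $i\in S$ is charged to $a$ in $B$, charge every edge of $G$ in direction $i$ to its end in $V_a$. For (iii), $2r$ parallel edges between $a$ and $b$ give a $2r$-regular subgraph of $G^S$ on $V_a\cup V_b$, so $\rho_S\ge r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
In each construction, every set $I(w)$ is contained in a group, so Lemma~\ref{lem:lift}(i) gives $L=n/|W|$. We first treat $r=1$.

For (a), let $W=[k]\times\{0,1\}$. Put a complete graph on each of $[k]\times\{0\}$ and $[k]\times\{1\}$, and join $(j,0)$ to $(j,1)$ by two parallel edges for each $j$. This gives $k(k+1)$ edges on $2k$ vertices. The groups are
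\[
S_j:=I((j,0))\cup I((j,1)),\qquad j\in[k].
\]
Within $S_j$, charge the edge between $(j,z)$ and $(j',z)$ to $(j',z)$, and charge the two parallel edges to different ends. Each vertex is charged once, so $\opt_{S_j}=1$.

For (b) and (c), start with the complete graph on $\ell$ vertices and double the edges of a maximum matching. This gives $\lfloor\ell^2/2\rfloor$ edges. Let $B$ be a connected spanning subgraph with $n$ edges, and let the groups be the sets $I(w)$. Each $I(w)$ is a nonempty star with at most one doubled edge. Charge one edge to each neighbor of $w$, and charge the remaining edge, if there is one, to $w$. Thus $\opt_{I(w)}=1$. In case (b), $B$ is the whole multigraph, which is $\ell$-regular.

For general $r$ in (a) and (b), replace each edge by $r$ copies. This multiplies $n$, $L$, the group sizes and the charges by $r$. Every group then contains $2r$ parallel edges, so parts (ii) and (iii) of the lemma give $\opt_S=r$.
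\end{proof}

\section{Methods for finding orientations that match the lower bounds}\label{sec:ub}

We use two methods. The first gives bounds that hold for all $2^n$ groups at once, and the second gives a bound in terms of the number of groups. Theorems~\ref{thm:density}--\ref{thm:agg} are proved in Appendix~\ref{app:ub}.

\subsection{Balancing method}

By the minimax theorem, it is enough to respond to a random pair $(v,S)$ whose distribution is known. We show that this distribution may be assumed to put equal weight on the two ends of every edge. Against such a distribution, \emph{every} orientation has expected out-degree $\E|S|/2$. The task is then only to bound $\E|S|$.

\begin{theorem}\label{thm:density}
Let $V\subseteq\{0,1\}^n$ be nonempty.
\begin{enumerate}
\item[(a)] For each real $r>0$ there is a randomized orientation $p$ with
\[
\out_p(v,S)\le\sqrt{\frac n{8r}}\,(\rho_S+r)\qquad\text{for all }v\in V\text{ and }S\subseteq[n].
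\]
\item[(b)] There is a randomized orientation $p$ with $\out_p(v,S)\le\sqrt{n\rho_S}$ for all $v\in V$ and $S\subseteq[n]$.
\end{enumerate}
\end{theorem}

The previous bound was $2\sqrt n\,\rho_S$ \citep[Theorem~2]{BDH}. Part (a) with $r=1/2$ gives $\sqrt n\,\rho_S$, which is the bound conjectured there. Part (b) improves the dependence on $\rho_S$ from linear to square root, with one orientation for all values of $\rho_S$. Its leading constant cannot be lowered (Appendix~\ref{app:sharp}).

The same method extends the VC bound of \citet{HLW} to all groups simultaneously.

\begin{theorem}\label{thm:vc}
Every nonempty $V\subseteq\{0,1\}^n$ has a randomized orientation $p$ with
\[
\out_p(v,S)\le12\,d_S\qquad\text{for all }v\in V\text{ and }S\subseteq[n].
\]
\end{theorem}

In particular, an instance can have a large price only if $\opt_S$ is much smaller than $d_S$ for one of its groups. Charging each edge to its more likely end, as in \citet[Appendix~C]{BDH}, gives a deterministic orientation with bound $24d_S$.

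\subsection{Aggregation with squared weights}

\citet[Theorem~3]{BDH} average the optimal single-group orientations with weights $1/\opt_S$ and lose a factor of $k$. We use their averaging scheme with weights $1/\rho_S^2$.

\begin{theorem}\label{thm:agg}
For every nonempty $V\subseteq\{0,1\}^n$ and every family $\cS$ of at most $k$ groups, there is a randomized orientation $p$ with
\[
\out_p(v,S)\le\frac{k+1}2\,\rho_S\qquad\text{for all }v\in V\text{ and }S\in\cS .
\]
\end{theorem}

\subsection{Combining the bounds}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:agg} gives $\Pi(n,k)\le(k+1)/2$. A nontrivial group has $\rho_S+1\le2\opt_S$, so Theorem~\ref{thm:density}(a) with $r=1$ gives $\Pi(n,k)\le\sqrt{n/2}$. The two exact values follow from Theorem~\ref{thm:lb}(a) and (b) with $r=1$. Note that $\sqrt{2n}$ is even whenever it is an integer.

It remains to prove the general lower bound. For $k=1$, a single edge has price $1/2$, which suffices. Let $k\ge2$. If $2n\le k^2$, put $\ell=\lceil\sqrt{2n}\rceil$. Then $2\le\ell\le k$ and $\ell-1\le n\le\lfloor\ell^2/2\rfloor$, so Theorem~\ref{thm:lb}(c) gives
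\[
\Pi(n,k)\ge\frac n{\sqrt{2n}+1}\ge\sqrt{\frac n2}-\frac12 .
\]
If $2n>k^2$, apply Theorem~\ref{thm:lb}(c) with $\ell=k$ on $\lfloor k^2/2\rfloor$ points, and pad. The resulting price is at least $k/2$ for even $k$, and at least $k/2-1/(2k)\ge(k+1)/2-2/3$ for odd $k\ge3$.
\end{proof}

\begin{corollary}\label{cor:all}
Let $n,k,r,d$ be positive integers with $r\le\min\{n,d\}$. Consider the instances on $n$ points with at most $k$ groups, each satisfying $\opt_S\le r$ and $d_S\le d$. Let $\Lambda$ be the largest value of $\min_p\max_{v\in V,\,S\in\cS}\out_p(v,S)$ among them. Then
\[
\frac14\min\bigl\{kr,\sqrt{nr},d\bigr\}\ \le\ \Lambda\ \le\ \min\Bigl\{\frac{(k+1)r}2,\sqrt{\frac{nr}2},12d\Bigr\}.
\]
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:agg}, \ref{thm:density}(a) and~\ref{thm:vc}. For the lower bound, put $x:=\min\{k,\sqrt{n/r},d/r\}\ge1$. If $x<2$, the full cube on $r$ coordinates with the single group $[r]$ gives $\Lambda\ge r/2\ge rx/4$. Otherwise let $\ell$ be the largest even integer that is at most $x$, so that $\ell\ge x/2$. The instance of Theorem~\ref{thm:lb}(b) has at most $n$ points and at most $k$ groups, each of size $r\ell\le d$. It gives $\Lambda\ge r\ell/2\ge rx/4$.
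\end{proof}

\section{The statistical prices}\label{sec:stat}

The two theorems of this section are proved in Appendix~\ref{app:stat}. In both, the learner needs no knowledge of the groups.

\paragraph{Oblivious groups.}
Theorem~\ref{thm:vc} transfers to i.i.d.\ data by exchangeability. For the high-probability statement we use the averaging argument of \citet{ACSZ}.

\begin{theorem}\label{thm:obl}
For every $\cC$ and $n\ge1$ there are learners whose outputs $f_n$ and $\bar f_n$ on $n-1$ examples satisfy the following, for every $P$, $c^*\in\cC$, $S\subseteq\cX$ and $\delta\in(0,1)$:
\[
\E\,\err_S(f_n)\le\frac{12d_S}n,
\qquad
\Pr\Bigl[\err_S(\bar f_n)>\frac{66d_S+7\log(1/\delta)}n\Bigr]\le\delta .
\]
\end{theorem}

Thus the oblivious price is $\Theta(1)$.

\paragraph{Non-oblivious groups.}
Here every consistent proper learner attains the optimal worst-case rate.

\begin{theorem}\label{thm:nonobl}
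There is an absolute constant $K$ such that the following holds for every $\cC$, $P$, $c^*\in\cC$, $m\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $m$ i.i.d.\ examples, every consistent $c\in\cC$ satisfies
\[
\err_S(c)\le K\,\frac{d_S\log(em/d_S)+\log(1/\delta)}m
\qquad\text{for all }S\subseteq\cX\text{ with }1\le d_S\le m .
\]
\end{theorem}

Groups with $d_S=0$ have no error. With $m=n-1$, the bound matches the $\Omega(d_S\log(n/d_S)/n)$ lower bound of \citet[Theorem~5]{BDH}, so the non-oblivious price is $\Theta(\log n)$.

The earlier $\log^2 n$ bound comes from disambiguating a partial concept class \citep{AHHM}. We avoid this step by using the fact that concepts are total. Each large set of mistakes of VC dimension at most $d$ has a \emph{fingerprint} of $O(d)$ points, such that any concept that errs on the whole fingerprint errs on three quarters of the set. It is then enough to take a union bound over fingerprints.

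\section{Discussion}

The large transductive price reflects the strength of the benchmark $\opt_S$. Against the benchmark $d_S$ used in the statistical setting, the transductive and oblivious prices are both constant. A logarithm appears only when the group may be chosen after the sample.

We have not determined the best constant in Theorem~\ref{thm:vc}, and we know of no instance that rules out the constant $1$. The exact value of $\Pi(n,k)$ outside the two ranges in Theorem~\ref{thm:main} also remains open in general. We have not addressed the online and agnostic questions raised by \citet{BDH}.

\section{AI disclosure}

The results and the text of this paper were produced by an AI system.

\appendix

\section{Further related work}\label{app:related}

An earlier preprint \citep{BDHold} announced an error rate of $d_S/n$ on each group. Its argument rests on its Lemma~2, which asserts that one orientation achieves $\rho_S$ on all groups. That assertion is incompatible with the lower bound in the same authors' later paper \citep{BDH}, which lists $O(\log n)$ as the known upper bound on the oblivious price. Theorems~\ref{thm:vc} and~\ref{thm:obl} establish the announced rate, up to the factor $12$, by a different argument.

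Recent work on non-realizable multi-group learning gives fast rates under a Bernstein condition \citep{Sun} and oracle-efficient algorithms \citep{Oko}. Those bounds depend on the size or the VC dimension of the family of groups.

Several of our tools have precedents. The Cauchy--Schwarz step in Theorem~\ref{thm:density}(a) is a weighted form of \citet[Lemma~2]{BDH}. Weighted edge counts like \eqref{eq:weighted} appear in \citet{Hau95}. In single-group learning, the logarithmic loss of consistent learners can be removed by majority votes \citep{Han16,RZ}; balancing plays that role in Theorem~\ref{thm:vc}. The union bound over fingerprints in Theorem~\ref{thm:nonobl} follows the pattern of sample compression \citep{LW86} and the container method \citep{BMS,ST}.

\section{Proofs for Section~\ref{sec:ub}}\label{app:ub}

\subsection{Balancing method}

For a random pair $(v,S)\in V\times2^{[n]}$, write $a_{u,i}:=\Pr[v=u,\ i\in S]$. Call the pair \emph{balanced} if $S\subseteq C(v)$ almost surely and $a_{u,i}=a_{u^{\oplus i},i}$ whenever $i\in C(u)$. For a balanced pair and any randomized orientation $p$, summing edge by edge gives
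\begin{equation}\label{eq:half}
\E\,\out_p(v,S)=\sum_{u,i}a_{u,i}\,p_{u,i}=\frac12\sum_{u,i}a_{u,i}=\frac12\E|S| .
\end{equation}

\begin{lemma}\label{lem:balance}
Let $b\colon2^{[n]}\to\mathbb R$ be nondecreasing under inclusion. Suppose that every balanced pair satisfies $\frac12\E|S|\le\E\,b(S)$. Then some randomized orientation $p$ has $\out_p(v,S)\le b(S)$ for all $v\in V$ and $S\subseteq[n]$.
\end{lemma}

\begin{proof}
The randomized orientations form a compact convex set, and $\out_p(v,S)-b(S)$ is affine in $p$. By the minimax theorem, it suffices to find, for each random pair $(v,S)$, an orientation $p$ with $\E\,\out_p(v,S)\le\E\,b(S)$.

Put $a'_{u,i}:=\min\{a_{u,i},a_{u^{\oplus i},i}\}$ for $i\in C(u)$, and $a'_{u,i}:=0$ otherwise. Let $p$ charge each edge to an end at which $a_{u,i}$ is smallest. Then $\E\,\out_p(v,S)=\frac12\sum_{u,i}a'_{u,i}$.

Given $(v,S)$, form $S'\subseteq S$ by keeping each $i\in S$ independently with probability $a'_{v,i}/a_{v,i}$. The denominator is positive almost surely. Then $\Pr[v=u,\ i\in S']=a'_{u,i}$, so $(v,S')$ is balanced, and
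\[
\E\,\out_p(v,S)=\tfrac12\E|S'|\le\E\,b(S')\le\E\,b(S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
For any $\pi\colon V\to[0,\infty)$ and $T\subseteq[n]$, apply the definition of $\rho_T$ to the level sets $\{u:\pi(u)>\theta\}$ and integrate over $\theta\ge0$. This gives
\begin{equation}\label{eq:weighted}
\sum_{\{u,u'\}\in E(G^T)}\min\{\pi(u),\pi(u')\}\le\rho_T\sum_{u\in V}\pi(u).
\end{equation}

Fix a balanced pair $(v,S)$. List its values as $(v_j,S_j)$, $j\in[N]$, with probabilities $\mu_j$, in an order that makes $\rho_j:=\rho_{S_j}$ nonincreasing. For $0\le j\le N$ define
\[
M_j:=\sum_{l\le j}\mu_l,\qquad
a^j_{u,i}:=\sum_{l\le j}\mu_l\mathbf 1\{v_l=u,\ i\in S_l\},\qquad
t^j_i:=\sum_{\{u,u'\}\in E(G^{\{i\}})}\min\{a^j_{u,i},a^j_{u',i}\}.
\]
The weight $\pi(u)=\sum_{l\le j}\mu_l\mathbf 1\{v_l=u\}$ is at least $a^j_{u,i}$ for every $i$, so \eqref{eq:weighted} yields
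\begin{equation}\label{eq:t}
\sum_{i\in T}t_i^j\le\rho_TM_j\qquad\text{for all }T\subseteq[n].
\end{equation}
Write $t:=t^N\in\mathbb R^n$. Since the pair is balanced, $\Pr[i\in S]=2t_i$ and $\frac12\E|S|=\|t\|_1$.

\emph{Part (a).} By \eqref{eq:t} with $j=N$ and Cauchy--Schwarz,
\[
\E\rho_S\ge\E\sum_{i\in S}t_i=2\|t\|_2^2\ge\frac2n\|t\|_1^2 .
\]
Using $\sqrt x\le(x+r)/(2\sqrt r)$, we get
\[
\frac12\E|S|\le\sqrt{\frac n2\,\E\rho_S}\le\sqrt{\frac n{8r}}\,(\E\rho_S+r).
\]
Now apply Lemma~\ref{lem:balance} with $b(S)=\sqrt{n/(8r)}\,(\rho_S+r)$.

\emph{Part (b).} Put $R_j:=\sum_{l\le j}\mu_l\sqrt{\rho_l}$. The vertex $v_j$ lies on at most one edge in each direction, so $0\le t^j_i-t^{j-1}_i\le\mu_j\mathbf 1\{i\in S_j\}$. Therefore
\begin{align*}
\|t^j\|_2^2-\|t^{j-1}\|_2^2
&\le\mu_j\sum_{i\in S_j}\bigl(t_i^j+t_i^{j-1}\bigr)\\
&\le\mu_j\rho_j(M_j+M_{j-1})&&\text{(by \eqref{eq:t})}\\
&\le\mu_j\sqrt{\rho_j}\,(R_j+R_{j-1})&&\text{(since $\rho_j\le\rho_l$ for $l\le j$)}\\
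&=R_j^2-R_{j-1}^2 .
\end{align*}
Summing over $j$ gives $\|t\|_2\le R_N=\E\sqrt{\rho_S}$. Hence $\frac12\E|S|=\|t\|_1\le\E\sqrt{n\rho_S}$, and Lemma~\ref{lem:balance} applies with $b(S)=\sqrt{n\rho_S}$.
\end{proof}

For Theorem~\ref{thm:vc}, we first build an orientation that loses a logarithm, and then insert it into \eqref{eq:half}.

\begin{lemma}\label{lem:log}
Let $N_S$ be the cardinality of $V|_S$. There is a randomized orientation $q$ with $\out_q(v,S)\le e\log N_S$ for all $v\in V$ and $S\subseteq[n]$.
\end{lemma}

\begin{proof}
Fix a total order on $V$. For $D\subseteq[n]$, let $h_D(v)$ be the first element of $V$ that agrees with $v$ outside $D$. Let $D$ contain each index independently with probability $1/e$, and for $i\in C(v)$ set
\[
q_{v,i}:=\Pr\bigl[h_D(v)_i\ne v_i\mid i\in D\bigr].
\]
If $i\in D$, then $h_D(v)=h_D(v^{\oplus i})$. Hence $q_{v,i}+q_{v^{\oplus i},i}=1$, and $q$ is a randomized orientation.

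Fix $v$ and $S$, and let $M:=\{i\in S:h_D(v)_i\ne v_i\}$. Since $M\subseteq D$, we have $q_{v,i}\le e\Pr[i\in M]$ for $i\in S$, and so $\out_q(v,S)\le e\,\E|M|$. The random set $M$ takes at most $N_S$ values. Each value $M_0$ has probability at most $\Pr[M_0\subseteq D]=e^{-|M_0|}$. Thus $\E e^{|M|}\le N_S$, and Jensen's inequality gives $\E|M|\le\log N_S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
By the Sauer--Shelah--Perles lemma,
\[
N_S\le\sum_{j\le d_S}\binom{|S|}j\le20^{d_S}\Bigl(1+\frac1{20}\Bigr)^{|S|},
\]
so $\log N_S\le d_S\log20+|S|/20$. For any balanced pair, \eqref{eq:half} and Lemma~\ref{lem:log} give
\[
\frac12\E|S|=\E\,\out_q(v,S)\le(e\log20)\,\E d_S+\frac e{10}\cdot\frac12\E|S| .
\]
Since $(e\log20)/(1-e/10)<12$, we obtain $\frac12\E|S|\le12\,\E d_S$. Apply Lemma~\ref{lem:balance} with $b(S)=12d_S$.
\end{proof}

\subsection{Aggregation with squared weights}

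\begin{proof}[Proof of Theorem~\ref{thm:agg}]
Discard the trivial groups, on which every out-degree is zero. For each remaining group $T$, choose a randomized orientation $p^T$ with $\max_v\out_{p^T}(v,T)=\rho_T$, and put $w_T:=\rho_T^{-2}$. For each direction $i$ that lies in some group, define
\[
p_{v,i}:=\frac{\sum_{T\ni i}w_T\,p^T_{v,i}}{\sum_{T\ni i}w_T}.
\]
Orient the other edges arbitrarily. The coefficients of this convex combination depend only on $i$, so $p$ is a randomized orientation.

Fix a group $S$ and $i\in S$. The coefficient of $p^S_{v,i}$ is at most $1$. For $T\neq S$ with $i\in T$, the coefficient of $p^T_{v,i}$ is at most $w_T/(w_S+w_T)=\rho_S^2/(\rho_S^2+\rho_T^2)$. Summing over $i\in S$,
\[
\out_p(v,S)\le\rho_S+\sum_{T\ne S}\frac{\rho_S^2}{\rho_S^2+\rho_T^2}\,\out_{p^T}(v,S\cap T)
\le\rho_S\Bigl(1+\sum_{T\ne S}\frac{\rho_S\rho_T}{\rho_S^2+\rho_T^2}\Bigr).
\]
The last sum has at most $k-1$ terms, each at most $1/2$.
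\end{proof}

\section{Sharpness of the square-root bound}\label{app:sharp}

If all groups satisfy $\rho_S\le r$ for one known $r$, the bound $\sqrt{nr/2}$ from Theorem~\ref{thm:density}(a) is attained by Theorem~\ref{thm:lb}(b). The next proposition shows that serving all densities at once costs a further factor of $\sqrt2$.

\begin{proposition}
Theorem~\ref{thm:density}(b) fails if $\sqrt{n\rho_S}$ is replaced by $\gamma\sqrt{n\rho_S}$ for a constant $\gamma<1$.
\end{proposition}

\begin{proof}
Fix $\alpha\in(0,1)$, let $n=2^h\to\infty$, and index the coordinates by $\F_2^h$. Choose $A\subseteq\F_2^h$ with
\[
|A|=(\alpha+o(1))n,\qquad\max_{s\ne0}|A\cap(A+s)|\le(\alpha^2+o(1))n .
\]
A random set containing each point independently with probability $\alpha$ works. Indeed, $|A\cap(A+s)|$ is twice a $\mathrm{Bin}(n/2,\alpha^2)$ variable, so Hoeffding's inequality and a union bound over $s$ apply.

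Put $\sigma(v):=\sum_xv_x\,x\in\F_2^h$. Let $V$ consist of all vectors of odd weight, together with the vectors of even weight that have $\sigma(v)\in A$. The map $v\mapsto(\text{parity of }v,\sigma(v))$ is linear and onto. Hence the number of even vertices in $V$ is $|A|/n$ times the number of odd ones. An odd vertex has $C(v)=A+\sigma(v)$, and an even vertex has all $n$ directions.

For $S=A+s$, charge each edge of $G^S$ to its odd end $u$, unless $\sigma(u)=s$, in which case charge it to its even end. An odd vertex is charged at most $(\alpha^2+o(1))n$ times. An even vertex is charged at most once, because exactly one of its neighbors has $\sigma=s$. So $\rho_{A+s}\le(\alpha^2+o(1))n$. Charging every edge of $G$ to its odd end shows that $\rho_{[n]}\le|A|$.

Suppose that $\out_p(v,C(v))\le\gamma\sqrt{n\rho_{C(v)}}$ for all $v$. Sum over $v$ and divide by the number of odd vertices:
\[
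\alpha n\le\gamma\alpha n+\gamma\alpha^{3/2}n+o(n).
\]
Thus $\gamma\ge1/(1+\sqrt\alpha)$. Letting $\alpha\to0$ gives $\gamma\ge1$.
\end{proof}

\section{Proofs for Section~\ref{sec:stat}}\label{app:stat}

\subsection{Proof of Theorem~\ref{thm:obl}}

We may assume that $d:=d_S$ is finite.

\emph{The learners.} For each finite $U\subseteq\cX$, fix an orientation $p^U$ of the one-inclusion graph of $\cC|_U$ as in Theorem~\ref{thm:vc}. The predictor $f_t$ uses the first $t-1$ examples. On a point among them it returns the observed label. On a new point $x$ it follows $p^U$ with $U=\{x_1,\dots,x_{t-1},x\}$. The predictor $\bar f_n$ follows $f_t$ for a uniformly random $t$ in $J:=\{\lfloor n/2\rfloor+1,\dots,n\}$. Note that $|J|\ge n/2$ and $\sum_{t\in J}1/t\le1$.

\emph{The expectation.} With $U_t:=\{x_1,\dots,x_t\}$, put
\[
Z_t:=\mathbf 1\{x_t\in S\setminus U_{t-1}\}\;p^{U_t}_{c^*|_{U_t},\,x_t}\in[0,1],\qquad
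L_t:=\E[Z_t\mid x_1,\dots,x_{t-1}]=\err_S(f_t).
\]
Let $\mathcal G_t$ be the $\sigma$-field generated by the multiset of $x_1,\dots,x_t$ and by $x_{t+1},\dots,x_n$. Given $\mathcal G_t$, the point $x_t$ is a uniformly random member of that multiset, and repeated points contribute zero to $Z_t$. Hence
\begin{equation}\label{eq:back}
\E[Z_t\mid\mathcal G_t]\le\frac1t\out_{p^{U_t}}\bigl(c^*|_{U_t},\,S\cap U_t\bigr)\le\frac{12d}t .
\end{equation}
Taking $t=n$ proves the first claim.

\emph{The tail.} We follow the forward and backward martingale argument of \citet{ACSZ}. Put $\beta:=1-1/e$. On $[0,1]$ we have $e^z\le1+(e-1)z$ and $e^{-z}\le1-\beta z$. The variable $Z_s$ is $\mathcal G_t$-measurable for $s>t$. Applying \eqref{eq:back} for $t\in J$ in increasing order therefore gives
\[
\E\exp\Bigl(\sum_{t\in J}Z_t\Bigr)\le\prod_{t\in J}\Bigl(1+\frac{12(e-1)d}t\Bigr)\le e^{12(e-1)d}.
\]
Also $\E[e^{-Z_t}\mid x_1,\dots,x_{t-1}]\le e^{-\beta L_t}$, so conditioning in decreasing order of $t$ gives
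\[
\E\exp\Bigl(\sum_{t\in J}(\beta L_t-Z_t)\Bigr)\le1 .
\]
By Cauchy--Schwarz, $\E\exp\bigl(\frac\beta2\sum_{t\in J}L_t\bigr)\le e^{6(e-1)d}$. By Markov's inequality, with probability at least $1-\delta$,
\[
\err_S(\bar f_n)=\frac1{|J|}\sum_{t\in J}L_t\le\frac2n\Bigl(12ed+\frac2\beta\log\frac1\delta\Bigr)\le\frac{66d+7\log(1/\delta)}n .
\]
This proves the second claim. \qed

\subsection{Fingerprints}

We use the $\varepsilon$-net theorem of \citet{HW87} with $\varepsilon=1/4$, in the following form. There is an absolute integer constant $c_0\ge2$ such that, for every $d\ge1$ and every family of subsets of a finite set $A$ with VC dimension at most $d$, some $F\subseteq A$ with $|F|\le c_0d$ meets every member of size greater than $|A|/4$.

\begin{lemma}\label{lem:finger}
Let $\cM$ be any family of subsets of $[2m]$, let $1\le d\le m$, and let $s>0$. Call $A\subseteq[2m]$ \emph{admissible} if $|A|\ge s$ and $\{M\cap A:M\in\cM\}$ has VC dimension at most $d$. If $T$ is a uniformly random $m$-subset of $[2m]$, then
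\[
\Pr\bigl[\text{some }M\in\cM\text{ is disjoint from }T\text{ and contains an admissible set}\bigr]
\le\Bigl(\frac{em}d\Bigr)^{c_0d}e^{-s/8}.
\]
\end{lemma}

\begin{proof}
For each admissible $A$, apply the $\varepsilon$-net theorem to $\{A\setminus M:M\in\cM\}$, which also has VC dimension at most $d$. This gives a fingerprint $F(A)\subseteq A$ of size at most $c_0d$ such that
\begin{equation}\label{eq:finger}
M\in\cM\text{ and }F(A)\subseteq M\quad\Longrightarrow\quad|A\setminus M|\le|A|/4 .
\end{equation}
For each set $F$ that occurs as a fingerprint, fix one admissible set $A_F$ with $F(A_F)=F$. None of these choices depends on $T$. The number of fingerprints is at most
\[
\sum_{j\le c_0d}\binom{2m}j\le\Bigl(\frac md\Bigr)^{c_0d}\Bigl(1+\frac dm\Bigr)^{2m}\le\Bigl(\frac{em}d\Bigr)^{c_0d}.
\]

Suppose that $M\in\cM$ is disjoint from $T$ and contains an admissible set $A$. Let $F:=F(A)$. Then $F(A_F)=F\subseteq M$, so \eqref{eq:finger} applies to the representative $A_F$ and gives
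\[
|T\cap A_F|\le|A_F\setminus M|\le|A_F|/4 .
\]
For a fixed $F$, the variable $|T\cap A_F|$ is hypergeometric with mean $|A_F|/2$. By Hoeffding's inequality for sampling without replacement \citep{Hoe63}, it is at most $|A_F|/4$ with probability at most $e^{-|A_F|/8}\le e^{-s/8}$. A union bound over $F$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonobl}}

Fix $d\in[m]$ and put
\[
s:=8\Bigl(c_0d\log\frac{em}d+\log\frac{2^{d+1}}\delta\Bigr).
\]
Let $\mathcal B_d$ be the event that $\err_S(c)>2s/m$ for some consistent $c\in\cC$ and some $S$ with $d_S=d$.

\emph{Ghost sample.} Draw $m$ further independent points from $P$. Let $\mathcal B'_d$ be the event that, for some consistent $c$ and some $S$ with $d_S=d$, at least $s$ of these points lie in $S$ and are misclassified by $c$. Given training data in $\mathcal B_d$, fix a witness $(c,S)$. For this witness, the number of such ghost points is binomial with mean $\nu>2s\ge8$. By Chebyshev's inequality, it is below $\nu/2$ with probability at most $4/\nu\le1/2$. Thus $\Pr[\mathcal B_d]\le2\Pr[\mathcal B'_d]$.

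\emph{Random split.} Generate the two samples by drawing $z_1,\dots,z_{2m}$ i.i.d.\ from $P$ and choosing an independent, uniformly random $m$-subset $T\subseteq[2m]$ of training indices. Condition on the $z_j$, and put
\[
M_c:=\{j:c(z_j)\ne c^*(z_j)\},\qquad\cM:=\{M_c:c\in\cC\}.
\]
If $(c,S)$ witnesses $\mathcal B'_d$, then $M_c$ is disjoint from $T$, and $A:=\{j\in M_c:z_j\in S\}$ has at least $s$ elements. Any subset of $A$ shattered by $\cM$ indexes distinct points of $S$ that are shattered by $\cC$, so it has size at most $d$. Hence $A$ is admissible, and Lemma~\ref{lem:finger} gives
\[
\Pr[\mathcal B_d]\le2\Bigl(\frac{em}d\Bigr)^{c_0d}e^{-s/8}=2^{-d}\delta .
\]

\emph{Conclusion.} By a union bound over $d\in[m]$, with probability at least $1-\delta$ no event $\mathcal B_d$ occurs. Since $(d+1)\log2\le2d\log(em/d)$, we have
\[
\frac{2s}m\le16(c_0+2)\,\frac{d\log(em/d)+\log(1/\delta)}m .
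\]
This proves the theorem with $K=16(c_0+2)$. \qed

\end{document}
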